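\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\toP}{\xrightarrow{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{Proving Asymptotic Normality of V-learning Using One-sided Chaining}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
V-learning selects a dynamic treatment regime by maximizing an estimated value
over a class of policies. Inference for the selected regime rests on a theorem
of Luckett et al., which states that the estimator converges weakly to a
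Gaussian process indexed by the class. However, the proof of that theorem
relies on the bracketing central limit theorem for absolutely regular
sequences, a deep result obtained by coupling and adaptive truncation. We give
a short proof that needs neither this result nor those techniques. Its key
step is to chain along increasing lower brackets: every link is then
nonnegative, and only its lower tail has to be bounded. The proof keeps the
original moment, mixing, and entropy conditions, and it applies whether the
number of patients or the length of follow-up grows. We also show that the
stated limit for the estimated value lacks a term when the reference
distribution is estimated from the same data, and we supply that term.
\end{abstract}

\section{Introduction} \label{intro}

Mobile health studies record many treatment decisions per patient and have no
natural final stage. \citet{luckett} introduced V-learning for such data. The
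method fits a linear model for the state-value function of each candidate
policy, using an importance-weighted Bellman equation, and returns the policy
with the largest fitted value. Because that policy depends on the data, the
limit theory has to be uniform over the candidates. Their main theorem
(Theorem~4.2; numbers and statements refer to the arXiv version) gives this
uniform limit, and their Theorem~4.3 applies it to the selected policy. A
functional limit theorem for online V-learning was recently given by
\citet{ganesaraman}.

The original proof develops rules for the bracketing integrals of sums and
products and uses them to show that five classes of functions are Donsker. The
probabilistic work is done by Theorem~11.24 of \citet{kosorok}, a form of the
theorem of \citet{dmr95}, which extends the bracketing central limit theorem of
\citet{ossiander} to absolutely regular sequences. Its proof truncates each
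link of a chain at its own level, stops the chain at an index that varies over
the sample space, and couples the data to independent blocks
\citep[see also][]{pollard, dl02}. Adaptive truncation remains the method used
in recent extensions \citep{palm, dkmw}.

We replace this apparatus with a direct argument. Truncation is needed because
a link can have heavy tails. But an average of nonnegative variables cannot
fall far below its mean: under independence its lower tail is sub-Gaussian as
soon as second moments exist \citep{maurer}. If a function is approximated by
an increasing sequence of lower brackets, all links are nonnegative, so
ordinary chaining \citep{dudley} bounds the empirical process from below.
Equicontinuity concerns a class of differences, which is closed under change of
sign, so a bound from below is enough. Nonnegativity also removes the coupling.
The exponential of a negated block sum is bounded, and its conditional mean is
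therefore controlled by the definition of the mixing coefficient.

We have not found this use of monotone brackets in the literature. The other
ingredients are known. Nested brackets and alternating blocks are standard,
our variance bound is a case of inequalities of \citet{rio93} and
\citet{viennet}, and the martingale property of Bellman residuals is used by,
among others, \citet{shi}, who also let either the number or the length of the
trajectories grow. We prove all of the inequalities that we use. For the
results of \citet{luckett}, the only theorems quoted are a scalar martingale
central limit theorem and the usual criterion for weak convergence in
$\ell^\infty$.

One assertion cannot be proved as printed. The limit stated for the estimated
value is correct for a fixed reference distribution, but it is false in general
when that distribution is replaced by the empirical distribution of the states.
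We prove it in the first case and find the correct limit in the second.

Section~\ref{offline} gives the model and the estimator.
Section~\ref{theory} lists the regularity conditions and states the theorems.
Section~\ref{example} contains the counterexample, and Section~\ref{conc}
offers closing comments. All proofs are collected in the Appendix.

\section{Offline estimation} \label{offline}

Let $\{(S^t,A^t)\}_{t\ge1}$ be a stationary Markov chain of states
$S^t\in\mathbb{R}^p$ and treatments $A^t$ in a finite set $\mathcal{A}$. Given
the past, $A^t$ is drawn from $\mu(\cdot\,;S^t)$, and $S^{t+1}$ is then drawn
from a fixed kernel that depends on $(S^t,A^t)$. The utility $U^t$ is a known
function of the transition $Z^t=(S^t,A^t,S^{t+1})$. We write $Z=(S,A,S')$ and
$U$ for a generic transition and its utility, $P$ for the law of $Z$,
$Pf=\E f(Z)$, and $\|f\|_r=(P|f|^r)^{1/r}$.

Each of $n$ patients follows an independent copy of the chain, and patient $i$
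is observed for $T_i\ge1$ transitions. Let $N=\sum_iT_i$, list the observed
transitions patient by patient as $Z_1,\ldots,Z_N$, and put
\[
\E_Nf=\frac1N\sum_{j=1}^Nf(Z_j),\qquad \G_Nf=\sqrt N(\E_Nf-Pf).
\]
Limits are taken along any sequence of designs $(n,T_1,\ldots,T_n)$ with
$N\to\infty$.

A policy $\pi$ assigns treatment $a$ in state $s$ with probability $\pi(a;s)$;
we regard it as the function $\pi(A;S)$ of $Z$. Let $W^*$ consist of $S^1$ and
all potential states $S^{*t}(a^1,\ldots,a^{t-1})$. For $\gamma\in(0,1)$, the
state-value function $V(\pi,s)$ is the expectation of
$\sum_{k\ge0}\gamma^kU^{1+k}$ for a patient who starts at $s$ and moves through
the potential states with treatments drawn from $\pi$. As in \citet{luckett},
the sum and the expectation are taken to be interchangeable. The causal
assumptions are the usual ones.

\begin{assumption} \label{ignore}
Sequential ignorability,
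$\Pr(A^t=a\mid W^*,A^1,\ldots,A^{t-1})=\mu(a;S^t)$.
\end{assumption}
\begin{assumption} \label{consist}
The observed states are $S^t=S^{*t}(A^1,\ldots,A^{t-1})$.
\end{assumption}
\begin{assumption} \label{positive}
The probabilities $\mu(a;s)$ are bounded below by some $c_0>0$.
\end{assumption}

They yield the following weighted Bellman equation
\citep[compare][]{murphy, luckett}.

\begin{lem} \label{bellman}
Under assumptions~\ref{ignore}--\ref{positive}, every policy $\pi$ satisfies
\[
\E\left[\frac{\pi(A;S)}{\mu(A;S)}
\{U+\gamma V(\pi,S')-V(\pi,S)\}\,\Big|\,S\right]=0.
\]
\end{lem}

Let $\Pi=\{\pi_\beta:\beta\in\mathcal{B}\}$ be a class of policies and let
$\Phi$ be a vector of $q$ basis functions. Following Section~4 of
\citet{luckett}, we assume that $V(\pi,s)=\Phi(s)^\T\theta_0^\pi$ for each
$\pi\in\Pi$. Define
\[
h_1(Z)=\frac{\Phi(S)\{\Phi(S)-\gamma\Phi(S')\}^\T}{\mu(A;S)},\qquad
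h_2(Z)=\frac{U\Phi(S)}{\mu(A;S)},\qquad
\psi_\pi=\pi\,(h_2-h_1\theta_0^\pi).
\]
Lemma~\ref{bellman} then gives
\begin{equation} \label{mds}
\E\{\psi_\pi(Z)\mid S\}=0.
\end{equation}
Put $w_0(\pi_1,\pi_2)=P(\psi_{\pi_1}\psi_{\pi_2}^\T)$ and, for $j=1,2$,
$w_j(\pi)=P(\pi h_j)$ and $\widehat w_j(\pi)=\E_N(\pi h_j)$. The V-learning
estimating function is
$\Lambda_n(\pi,\theta)=(N/n)\{\widehat w_2(\pi)-\widehat w_1(\pi)\theta\}$, and
the estimator minimizes $\|\Lambda_n(\pi,\theta)\|^2+\lambda_n\|\theta\|^2$.
That is,
\[
\widehat\theta^\pi=\arg\min_{\theta\in\mathbb{R}^q}
\left\{\|\widehat w_2(\pi)-\widehat w_1(\pi)\theta\|^2
+\lambda\|\theta\|^2\right\},\qquad \lambda=(n/N)^2\lambda_n\ge0.
\]
We require $\sqrt N\lambda\toP0$. Since $n\le N$, this follows from the
original condition $\sqrt n\lambda_n\toP0$.

For a reference distribution $\cR$ on the states, let
$\nu=\int\Phi\,\mathrm{d}\cR$, so that the value of $\pi$ is
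$V_\cR(\pi)=\nu^\T\theta_0^\pi$. Let $\hR$ be any estimate of $\cR$ with
$\widehat\nu=\int\Phi\,\mathrm{d}\hR\toP\nu$. One may take $\hR=\cR$ or, when
$\cR$ is the law of $S$, the empirical distribution of the states. We write
$V_{\hR}(\pi)=\widehat\nu^\T\theta_0^\pi$ and
$\widehat V_{\hR}(\pi)=\widehat\nu^\T\widehat\theta^\pi$. The selected policy
is $\widehat\pi=\pi_{\widehat\beta}$, where $\widehat\beta$ maximizes
$\widehat V_{\hR}(\pi_\beta)$ over $\mathcal{B}$.

\section{Theoretical results} \label{theory}

The setting of Section~\ref{offline} is in force from here on. An
$\epsilon$-bracket in $L_r(P)$ is a set $[l,u]=\{f:l\le f\le u\}$ with
$\|u-l\|_r\le\epsilon$, and $N_{[]}\{\epsilon,\Pi,L_r(P)\}$ is the least number
of these that cover $\Pi$. With
$\mathcal{M}_a^b=\sigma\{(S^t,A^t):a\le t\le b\}$, the coefficients of absolute
regularity are
\[
\zeta(k)=\sup_{m\ge1}\E\sup_{B\in\mathcal{M}_{m+k}^\infty}
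|\Pr(B\mid\mathcal{M}_1^m)-\Pr(B)|.
\]
They are nonincreasing in $k$. Probabilities are outer probabilities where
necessary.

\begin{assumption} \label{rho}
For some $\rho\in(2,\infty)$,
\begin{enumerate}
\item $U$ and $\|\Phi(S)\|$ belong to $L_{3\rho}(P)$;
\item $\sum_{k\ge1}k^{2/(\rho-2)}\zeta(k)<\infty$;
\item $\int_0^1\sqrt{\log N_{[]}\{\epsilon,\Pi,L_{3\rho}(P)\}}\,
\mathrm{d}\epsilon<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption} \label{invert}
For some $c_1>0$, all $\pi\in\Pi$, and all $c\in\mathbb{R}^q$,
\[
\E\left(\frac{\pi(A;S)}{\mu(A;S)}
\left[\{c^\T\Phi(S)\}^2-\gamma^2\{c^\T\Phi(S')\}^2\right]\right)
\ge c_1\|c\|^2.
\]
\end{assumption}

\begin{assumption} \label{unique}
For some $\beta_0\in\mathcal{B}$ and every $\epsilon>0$,
$\sup_{\|\beta-\beta_0\|\ge\epsilon}V_\cR(\pi_\beta)<V_\cR(\pi_{\beta_0})$.
\end{assumption}

\begin{assumption} \label{contin}
As $\delta\downarrow0$,
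$\sup_{\|\beta_1-\beta_2\|\le\delta}P|\pi_{\beta_1}-\pi_{\beta_2}|\to0$.
\end{assumption}

\begin{rmrk}
Assumptions~\ref{rho}--\ref{contin} are implied by the assumptions with the
same numbers in \citet{luckett}. That paper normalizes by $\sqrt n$, but its
covariance is computed per transition, and its proof treats the data as $n$
terms of one stationary sequence. This is our case of a single trajectory, with
$N$ in the role of $n$. If $n$ counts patients and $N/n\to\tau<\infty$, then
normalizing by $\sqrt n$ divides the covariances below by $\tau$.

The $T_i$ may also be random and independent of the chains, with $N\to\infty$
in probability. One conditions on them; the bounds in the Appendix depend on
the design only through $N$. Dropout through an absorbing component of the
state does not arise, because an absorbing indicator in a stationary chain is
almost surely constant.
\end{rmrk}

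Parts~\ref{t1}--\ref{t3} of our first theorem are the main theorem of
\citet{luckett}, with the value and its estimator referred to the same
distribution. Part~\ref{t4} gives the correct limit when only the estimator
uses the empirical distribution.

\begin{thm} \label{main.theta}
Suppose that assumptions~\ref{ignore}--\ref{invert} and \ref{contin} are
satisfied.
\begin{enumerate}
\item \label{t1} For each $\pi\in\Pi$, $\theta_0^\pi$ is the unique zero of
$\theta\mapsto\E\Lambda_n(\pi,\theta)$. Also,
$\sup_{\pi\in\Pi}\|\theta_0^\pi\|<\infty$, and
$\beta\mapsto\theta_0^{\pi_\beta}$ is uniformly continuous on $\mathcal{B}$.
\item \label{t2} We have
$\sqrt N(\widehat\theta^\pi-\theta_0^\pi)\rightsquigarrow\G(\pi)$ in
$\ell^\infty(\Pi)^q$, where $\G$ is a tight, centered Gaussian process with
\[
\E\{\G(\pi_1)\G(\pi_2)^\T\}=w_1(\pi_1)^{-1}w_0(\pi_1,\pi_2)w_1(\pi_2)^{-\T}.
\]
\item \label{t3} We have
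$\sqrt N\{\widehat V_{\hR}(\pi)-V_{\hR}(\pi)\}\rightsquigarrow\nu^\T\G(\pi)$ in
$\ell^\infty(\Pi)$. The same limit holds for
$\sqrt N\{\widehat V_{\hR}(\pi)-V_\cR(\pi)\}$ if $\hR=\cR$ or, more generally,
if $\sqrt N(\widehat\nu-\nu)\toP0$.
\item \label{t4} Let $\cR$ be the law of $S$, let $\widehat\nu=\E_N\Phi(S)$,
and let all $T_i$ equal $T$, with either $T$ or $n$ fixed. Put
$\varphi_\pi=\nu^\T w_1(\pi)^{-1}\psi_\pi+\{\Phi(S)-\nu\}^\T\theta_0^\pi$. Then
$\sqrt N\{\widehat V_{\hR}(\pi)-V_\cR(\pi)\}\rightsquigarrow\mathbb{H}(\pi)$ in
$\ell^\infty(\Pi)$, where $\mathbb{H}$ is a tight, centered Gaussian process
with
\[
\E\{\mathbb{H}(\pi_1)\mathbb{H}(\pi_2)\}
=\sum_{|k|<T}\left(1-\frac{|k|}{T}\right)
\E\{\varphi_{\pi_1}(Z^t)\varphi_{\pi_2}(Z^{t+k})\}.
\]
Here $t>|k|$ is arbitrary, and $T$ is read as $\infty$ when $n$ is fixed.
\end{enumerate}
\end{thm}

The second theorem carries these limits over to the selected policy. Write
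$\pi_0=\pi_{\beta_0}$ and
$\sigma_0^2=\nu^\T w_1(\pi_0)^{-1}w_0(\pi_0,\pi_0)w_1(\pi_0)^{-\T}\nu$.

\begin{thm} \label{main.beta}
Suppose that assumptions~\ref{ignore}--\ref{contin} are satisfied.
\begin{enumerate}
\item \label{b1} We have $\widehat\beta\toP\beta_0$.
\item \label{b2} We have
$\sqrt N\{\widehat V_{\hR}(\widehat\pi)-V_{\hR}(\widehat\pi)\}
\rightsquigarrow\mathcal{N}(0,\sigma_0^2)$. With centering
$V_\cR(\widehat\pi)$, the limit is the same if $\sqrt N(\widehat\nu-\nu)\toP0$,
and it is $\mathbb{H}(\pi_0)$ in the setting of part~\ref{t4} of
Theorem~\ref{main.theta}.
\item \label{b3} With
$\widehat\psi=\widehat\pi\,(h_2-h_1\widehat\theta^{\widehat\pi})$,
\[
\widehat\sigma^2=\widehat\nu^\T\widehat w_1(\widehat\pi)^{-1}\,
\E_N(\widehat\psi\widehat\psi^\T)\,\widehat w_1(\widehat\pi)^{-\T}\widehat\nu
\toP\sigma_0^2.
\]
\end{enumerate}
\end{thm}

The Appendix derives both theorems from the equicontinuity of
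$\pi\mapsto\G_N(\pi h)$ for a fixed function $h$. It then proves this
equicontinuity from a variance bound and a one-sided maximal inequality.

\section{Example: An estimated reference distribution} \label{example}

Part~3 of Theorem~4.2 in \citet{luckett} gives $\nu^\T\G$ as the limit of
$\sqrt N(\widehat V_{\hR}-V_\cR)$ when $\widehat\nu=\E_N\Phi(S)$. Its proof
omits the term $\sqrt N(\widehat\nu-\nu)^\T\theta_0^\pi$, which need not
vanish.

Let the states be independent, uniform on $\{-1,1\}$, and unaffected by
treatment. Take $\mathcal{A}=\{0,1\}$, $\mu\equiv1/2$, $U=S+A$,
$\Phi(s)=(1,s)^\T$, $\cR$ uniform, and $\pi_\beta(1;s)=1/2-\beta^2$ for
$|\beta|\le1/2$. Then $V(\pi_\beta,s)=s+(1/2-\beta^2)/(1-\gamma)$. All
assumptions hold, with $c_1=1-\gamma^2$ and $\beta_0=0$. Since $\nu=(1,0)^\T$
and $w_1(\pi)=\mathrm{diag}(1-\gamma,1)$,
\[
\varphi_{\pi_0}(Z)=\frac{A-1/2+\gamma S'}{1-\gamma}+S,
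\]
where the first summand has variance $\sigma_0^2$. By part~\ref{t4} of
Theorem~\ref{main.theta}, the limiting variance at $\pi_0$ is
\[
\sigma_0^2+1+\frac{2\gamma}{1-\gamma}\left(1-\frac1T\right)>\sigma_0^2
\qquad\text{for every }1\le T\le\infty.
\]
This includes $T=1$, where $N=n$, so the discrepancy does not come from the
normalization. By Theorem~\ref{main.beta}, the example also applies to part~2
of their Theorem~4.3.

\section{Conclusion} \label{conc}

The limit theory of V-learning follows from a martingale central limit theorem
and a lower-tail bound for nonnegative functions. The chaining argument uses
only the common marginal law and the mixing rate of the transitions, so it is
available for other estimating equations indexed by policies. In practice,
intervals based on $\widehat\sigma^2$ are valid for the value under the
reference distribution that was used to compute the estimate. Inference for the
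population value must also account for the estimation of that distribution.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{thm}{0}

We give $\Pi$ the semimetric $\|\pi_1-\pi_2\|_{3\rho}$, under which it is
totally bounded by assumption~\ref{rho}. Call a sequence of processes $X_N$ on
$\Pi$ \emph{equicontinuous} if $\sup_\pi\|X_N(\pi)\|=O_P(1)$ and, for every
$\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}
\Pr\Big\{\sup_{\|\pi_1-\pi_2\|_{3\rho}\le\delta}
\|X_N(\pi_1)-X_N(\pi_2)\|>\epsilon\Big\}=0.
\]
This property is preserved by sums and by multiplication with nonrandom,
bounded, Lipschitz functions of $\pi$. We quote two standard facts.
\begin{enumerate}
\item[(F1)] An equicontinuous sequence whose finite-dimensional distributions
converge has a tight weak limit in $\ell^\infty(\Pi)$
\citep[Theorems~1.5.4 and 1.5.7]{vdvw}.
\item[(F2)] If a martingale difference array satisfies
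$\E\max_jX_{Nj}^2\to0$ and $\sum_jX_{Nj}^2\toP\sigma^2>0$, then
$\sum_jX_{Nj}\rightsquigarrow\mathcal{N}(0,\sigma^2)$
\citep[Theorem~2.3]{mcleish}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{bellman}]
Given $W^*$, a treatment sequence $a^1,\ldots,a^k$ determines the states
$s^1,\ldots,s^{k+1}$, and by assumption~\ref{consist} it does so in the same
way in the data as under $\pi$. Its conditional probability is
$\prod_t\mu(a^t;s^t)$ in the data, by assumption~\ref{ignore}, and
$\prod_t\pi(a^t;s^t)$ under $\pi$. Hence the law of $(Z^1,\ldots,Z^k)$ under
$\pi$ has density $\prod_t\pi(A^t;S^t)/\mu(A^t;S^t)$ with respect to the
observed law. It is therefore the law of the same Markov model with $\mu$
replaced by $\pi$. Conditioning on the first transition gives
$V(\pi,S)=\E[(\pi/\mu)\{U+\gamma V(\pi,S')\}\mid S]$, and the lemma follows
because $\E(\pi/\mu\mid S)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main.theta}]
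By assumptions~\ref{positive} and \ref{rho} and the Cauchy--Schwarz inequality,
the entries of $h_1$ and $h_2$ lie in $L_{3\rho/2}(P)$.

Proof of part~\ref{t1}: Put $x=c^\T\Phi(S)$ and $y=c^\T\Phi(S')$ in
\[
2x(x-\gamma y)=x^2-\gamma^2y^2+(x-\gamma y)^2\ge x^2-\gamma^2y^2,
\]
multiply by $\pi/\mu$, and take expectations. Assumption~\ref{invert} gives
$c^\T w_1(\pi)c\ge c_1\|c\|^2/2$, so $w_1(\pi)$ is invertible and
$\|w_1(\pi)^{-1}\|\le2/c_1$. Thus $\E\Lambda_n(\pi,\cdot)$ has the unique zero
$w_1(\pi)^{-1}w_2(\pi)$, which equals $\theta_0^\pi$ by (\ref{mds}). The maps
$w_1$ and $w_2$ are bounded and Lipschitz on $\Pi$ by H\"older's inequality.
Hence so are $w_1(\pi)^{-1}$ and $\theta_0^\pi$. Finally, since $0\le\pi\le1$,
\begin{equation} \label{interp}
\|\pi_1-\pi_2\|_{3\rho}^{3\rho}\le P|\pi_1-\pi_2|,
\end{equation}
so assumption~\ref{contin} gives uniform continuity in $\beta$.

Proof of part~\ref{t2}: By Lemma~\ref{chain} below, applied to each entry,
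$\G_N(\pi h_1)$ and $\G_N(\pi h_2)$ are equicontinuous. By the Lipschitz bounds
just proved, so are
\[
\G_N\psi_\pi=\G_N(\pi h_2)-\G_N(\pi h_1)\theta_0^\pi
\qquad\text{and}\qquad X_N(\pi)=w_1(\pi)^{-1}\G_N\psi_\pi.
\]
Also, $\widehat w_1(\pi)-w_1(\pi)=N^{-1/2}\G_N(\pi h_1)=o_P(1)$ uniformly in
$\pi$. With probability tending to one, $\widehat w_1(\pi)$ is therefore
invertible for every $\pi$, and the normal equations give
\[
\sqrt N(\widehat\theta^\pi-\theta_0^\pi)
=\{\widehat w_1(\pi)^\T\widehat w_1(\pi)+\lambda I\}^{-1}
\{\widehat w_1(\pi)^\T\G_N\psi_\pi-\sqrt N\lambda\theta_0^\pi\}
=X_N(\pi)+o_P(1)
\]
uniformly in $\pi$.

It remains to find the finite-dimensional limits of $X_N$. Let $f$ be a linear
combination of entries of finitely many $\psi_\pi$. Given
$Z_1,\ldots,Z_{j-1}$ and the initial state of $Z_j$, the transition $Z_j$ has
the law of $Z$ given $S$; this is also true when $Z_j$ starts a new trajectory.
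By (\ref{mds}), the $f(Z_j)$ are martingale differences. Lemma~\ref{var} gives
$\E_Nf^2\toP Pf^2$, and for every $\epsilon>0$,
\[
\E\max_jf(Z_j)^2/N\le\epsilon+P(f^21\{f^2>\epsilon N\})\to\epsilon.
\]
So $\G_Nf\rightsquigarrow\mathcal{N}(0,Pf^2)$ by (F2), the case $Pf^2=0$ being
trivial. The Cram\'er--Wold device and (F1) give $X_N\rightsquigarrow\G$.

Proof of part~\ref{t3}: Multiply the expansion in part~\ref{t2} by
$\widehat\nu^\T=\nu^\T+o_P(1)$. Uniformly in $\pi$, we obtain
$\sqrt N\{\widehat V_{\hR}(\pi)-V_{\hR}(\pi)\}=\nu^\T X_N(\pi)+o_P(1)$, and so
\begin{equation} \label{expand}
\sqrt N\{\widehat V_{\hR}(\pi)-V_\cR(\pi)\}
=\nu^\T X_N(\pi)+\sqrt N(\widehat\nu-\nu)^\T\theta_0^\pi+o_P(1).
\end{equation}
Both claims follow, since $\theta_0^\pi$ is bounded.

Proof of part~\ref{t4}: The right side of (\ref{expand}) is now
$\G_N\varphi_\pi+o_P(1)$. It is equicontinuous because
$\sqrt N(\widehat\nu-\nu)=O_P(1)$ by Lemma~\ref{var}. For fixed $T$, its
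finite-dimensional limits follow from the ordinary central limit theorem
applied to the $n$ patient totals. For fixed $n$, they follow by applying to
each trajectory the scalar theorem of \citet{dmr94}, which we use only here. It
states that if $\{Y^t\}$ is stationary and centered, $\E|Y^1|^\rho<\infty$, and
the strong mixing coefficients satisfy
$\sum_kk^{2/(\rho-2)}\alpha(k)<\infty$, then the autocovariances have an
absolutely convergent sum $\sigma^2$ over all lags in $\mathbb{Z}$, and
$T^{-1/2}\sum_{t\le T}Y^t\rightsquigarrow\mathcal{N}(0,\sigma^2)$. This applies
to linear combinations of the $\varphi_\pi(Z^t)$, for which
$\alpha(k)\le\zeta(k-1)$ when $k\ge2$. In both cases (F1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main.beta}]
Proof of part~\ref{b1}: By the definition of $\widehat\pi$ and
Theorem~\ref{main.theta},
\[
0\le V_\cR(\pi_0)-V_\cR(\widehat\pi)
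\le2\sup_\pi|\widehat\nu^\T\widehat\theta^\pi-\nu^\T\theta_0^\pi|\toP0.
\]
Now apply assumption~\ref{unique}.

Proof of part~\ref{b2}: Part~\ref{b1}, assumption~\ref{contin}, and
(\ref{interp}) give $\|\widehat\pi-\pi_0\|_{3\rho}\toP0$. The processes in
parts~\ref{t3} and \ref{t4} of Theorem~\ref{main.theta} are equicontinuous, so
their values at $\widehat\pi$ and at $\pi_0$ differ by $o_P(1)$.

Proof of part~\ref{b3}: Uniform convergence and the Lipschitz bounds give
$\widehat w_1(\widehat\pi)\toP w_1(\pi_0)$ and
$\widehat\theta^{\widehat\pi}\toP\theta_0^{\pi_0}$, and Lemma~\ref{var} gives
$\E_N(\psi_{\pi_0}\psi_{\pi_0}^\T)\toP w_0(\pi_0,\pi_0)$. It thus suffices to
show that $\E_N\|\widehat\psi-\psi_{\pi_0}\|^2\toP0$. With
$g=\|h_2-h_1\theta_0^{\pi_0}\|$,
\[
\|\widehat\psi-\psi_{\pi_0}\|\le|\widehat\pi-\pi_0|\,g
+\|h_1\|\,\|\widehat\theta^{\widehat\pi}-\theta_0^{\pi_0}\|.
\]
The empirical mean square of the second term is $o_P(1)$. For the first, cover
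$\Pi$ by finitely many $\epsilon$-brackets in $L_{3\rho}(P)$. If
$\widehat\pi\in[l,u]$, then $|\widehat\pi-\pi_0|\le\Delta=|l-\pi_0|+u-l$ and
$\|\Delta\|_{3\rho}\le2\epsilon+\|\widehat\pi-\pi_0\|_{3\rho}$. Since $\Delta$
ranges over a finite set, Lemma~\ref{var} and H\"older's inequality give
\[
\E_N(\Delta^2g^2)=P(\Delta^2g^2)+o_P(1)\le4\epsilon^2\|g\|_{3\rho/2}^2+o_P(1).
\]
As $\epsilon$ is arbitrary, the result follows.
\end{proof}

The three remaining lemmas use none of the results above. Put $\eta_0=\eta_1=1$
and $\eta_k=\zeta(k-1)$ for $k\ge2$. For $k\ge1$, the expected total variation
distance between the law of $(Z_{j+k},\ldots,Z_N)$ and its conditional law
given $(Z_1,\ldots,Z_j)$ is at most $\eta_k$. Indeed, patients are independent,
at most one of them contributes to both vectors, and that patient's
contributions are measurable with respect to $\mathcal{M}_{t+k}^\infty$ and
$\mathcal{M}_1^{t+1}$ for some $t$. Let
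\[
r_k=(k+1)^{2/(\rho-2)},\qquad M=\sum_{k\ge0}r_k\eta_k<\infty,\qquad K=4(M+1).
\]
Because $\eta_k$ is nonincreasing and $\sum_k\eta_k\le M$, we have
$m\eta_m\le M$ and $m\eta_m\to0$ as $m\to\infty$.

\begin{lem} \label{var}
For $f\in L_\rho(P)$ and $I\subseteq\{1,\ldots,N\}$,
$\mathrm{Var}\{\sum_{j\in I}f(Z_j)\}\le K|I|\,\|f\|_\rho^2$. Moreover,
$\E_Ng\toP Pg$ for every $g\in L_1(P)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{var}]
Scale so that $\|f\|_\rho=1$, and let $k=|i-j|$. The law of $(Z_i,Z_j)$ minus
$P\otimes P$ is a signed measure whose variation has mass at most $2\eta_k$ and
marginals at most $2P$. With $g_k=f^21\{f^2>r_k\}$, we have
$|f(x)f(y)|\le r_k+\{g_k(x)+g_k(y)\}/2$. Integrating gives
\[
|\mathrm{Cov}\{f(Z_i),f(Z_j)\}|\le2r_k\eta_k+2Pg_k.
\]
Since $\sum_{k\ge0}g_k=f^2\,\#\{k\ge0:k+1<|f|^{\rho-2}\}\le|f|^\rho$, the sum
of these bounds over $j$ is at most $K$. This proves the first claim. The
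second follows for bounded $g$, and then in general because
$\E|\E_Ng-Pg|\le2\|g\|_1$ and bounded functions are dense in $L_1(P)$.
\end{proof}

\begin{lem} \label{max}
Let $H\ge1$, and let $\cD$ be a set of at most $e^H$ functions with
$\|d\|_\rho\le\epsilon$ for all $d\in\cD$. With $C=3+2K+8eM$, the inequality
\[
\E\max_{d\in\cD}(-\G_Nd)\le C\epsilon\sqrt H
\]
holds
\begin{enumerate}
\item \label{m1} for every $N$, if the functions in $\cD$ are nonnegative;
\item \label{m2} for all $N$ beyond a threshold depending on $\cD$, $\epsilon$,
and $H$, whatever their signs.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{max}]
Scale so that $\epsilon=1$. Suppose first that, for some $b\ge1$, we have
$N\ge b^2H$ and $Pd-d\le b$ for all $d\in\cD$. Put $\kappa=\sqrt{H/N}$ and
$m=\lfloor1/(\kappa b)\rfloor$, so that $1\le m\le N$ and $N/m^2\le4b^2H$. Cut
$\{1,\ldots,N\}$ into consecutive blocks of length $m$, the last possibly
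shorter. Let $I_1,I_2,\ldots$ be the odd-numbered blocks, of which there are at
most $N/m$, and set
\[
Y_l(d)=\kappa\sum_{j\in I_l}\{Pd-d(Z_j)\}\le1.
\]
Let $\mathcal{H}_l$ be generated by the transitions in $I_1,\ldots,I_l$. Let
$D_l$ be the total variation distance between the law of $(Z_j)_{j\in I_l}$ and
its conditional law given $\mathcal{H}_{l-1}$. Then $D_l$ is
$\mathcal{H}_{l-1}$-measurable, it does not depend on $d$, and
$\E D_l\le\eta_m$. Using $0\le e^{Y_l(d)}\le e$, then $e^y\le1+y+y^2$ for
$y\le1$ and Lemma~\ref{var}, we get
\[
\E\{e^{Y_l(d)}\mid\mathcal{H}_{l-1}\}\le\E e^{Y_l(d)}+eD_l
\le1+Km\kappa^2+eD_l\le\exp(Km\kappa^2+eD_l).
\]
With $R=\sum_l(Km\kappa^2+eD_l)$, successive conditioning gives
$\E\exp\{\sum_lY_l(d)-R\}\le1$. Summing over $d$ and applying Jensen's
inequality,
\[
\E\max_d\sum_lY_l(d)\le H+\E R\le H+KH+eN\eta_m/m\le H(1+K+4eb^2m\eta_m).
\]
The even-numbered blocks obey the same bound, and the two sums add up to
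$-\sqrt H\,\G_Nd$. Hence
\begin{equation} \label{core}
\E\max_d(-\G_Nd)\le2\sqrt H\,(1+K+4eb^2m\eta_m).
\end{equation}

Proof of part~\ref{m1}: If $d\ge0$, then $Pd-d\le1$. For $N\ge H$, use
(\ref{core}) with $b=1$ and $m\eta_m\le M$. For $N<H$, use
$-\G_Nd\le\sqrt N\,Pd\le\sqrt H$.

Proof of part~\ref{m2}: Let $d_b=\max(d,1-b)$, and fix $b\ge1$ so large that
$\sqrt K\sum_d\|d-d_b\|_\rho\le1$. By Lemma~\ref{var},
$\E\max_d|\G_N(d-d_b)|\le1\le\sqrt H$. Since $\|d_b\|_\rho\le1$ and
$Pd_b-d_b\le b$, inequality (\ref{core}) applies to the functions $d_b$ for
large $N$. As $N\to\infty$ we have $m\to\infty$, so eventually
$b^2m\eta_m\le M$.
\end{proof}

\begin{lem} \label{chain}
For every $h\in L_{3\rho/2}(P)$, the processes $\pi\mapsto\G_N(\pi h)$ are
equicontinuous.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{chain}]
Scale so that $\|h\|_{3\rho/2}\le1/2$. For each $k\ge0$, cover $\Pi$ by
$n_k=N_{[]}\{2^{-k},\Pi,L_{3\rho}(P)\}$ brackets of size $2^{-k}$, and assign
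to each policy one bracket that contains it. Put
$H_k=1+2\sum_{j=0}^{k+1}\log n_j$. By subadditivity of the square root and
assumption~\ref{rho},
\begin{equation} \label{entropy}
\sum_{k\ge0}2^{-k}\sqrt{H_k}\le2+4\sum_{j\ge0}2^{-j}\sqrt{2\log n_j}<\infty.
\end{equation}

For a pair of policies, let $f=(\pi_1-\pi_2)h$. If $[l_1,u_1]$ and $[l_2,u_2]$
are their brackets at level $k$, then $f$ lies between $(l_1-u_2)h$ and
$(u_1-l_2)h$. Let $\ell_k$ be the pointwise minimum of these two functions.
There are at most $n_k^2$ possibilities for $\ell_k$, and
$\|f-\ell_k\|_\rho\le2^{-k}$ by H\"older's inequality. Put
$f_k=\max(\ell_0,\ldots,\ell_k)$. Then
\[
f_0\le f_1\le\cdots\le f,\qquad\|f-f_k\|_\rho\le2^{-k}.
\]
Let $\cD_k$ consist of $0$ and all links $f_{k+1}-f_k$ obtained as the pair
varies. It has at most $e^{H_k}$ members, each nonnegative and of $L_\rho(P)$
norm at most $2^{-k}$. For $J>k$,
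\[
-\G_Nf=-\G_Nf_k-\sum_{j=k}^{J-1}\G_N(f_{j+1}-f_j)-\G_N(f-f_J).
\]
Because $f-f_J\ge0$, we have $-\G_N(f-f_J)\le\sqrt N\,2^{-J}$. Letting
$J\to\infty$ with $N$ fixed,
\begin{equation} \label{onesided}
-\G_Nf\le-\G_Nf_k+\sum_{j\ge k}\max_{d\in\cD_j}(-\G_Nd).
\end{equation}

Now restrict to pairs with $\|\pi_1-\pi_2\|_{3\rho}\le2^{-k}$. Their functions
$f_k$ form a set of at most $e^{H_k}$ members, each of norm at most $2^{1-k}$.
Exchanging $\pi_1$ and $\pi_2$ changes the sign of $f$, so
$\sup|\G_Nf|=\sup(-\G_Nf)$ over these pairs. Take the supremum in
(\ref{onesided}); the resulting right side is measurable. Apply part~\ref{m2}
of Lemma~\ref{max} to its first term and part~\ref{m1} to all the others. For
large $N$, this bounds the outer expectation:
\[
\E^*\sup_{\|\pi_1-\pi_2\|_{3\rho}\le2^{-k}}|\G_N(\pi_1h)-\G_N(\pi_2h)|
\le3C\sum_{j\ge k}2^{-j}\sqrt{H_j}.
\]
By (\ref{entropy}) the right side tends to zero as $k\to\infty$, and Markov's
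inequality gives the required bound on the increments. Finally, $\Pi$ has a
finite $1$-net, at each point of which $\G_N(\pi h)=O_P(1)$ by
Lemma~\ref{var}. The last display with $k=0$ then gives
$\sup_\pi|\G_N(\pi h)|=O_P(1)$.
\end{proof}

\end{document}
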